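# Chains of jumps in the pure spherical p-spin landscape: Isolated minima, global connectivity, and facilitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the configurations of the pure spherical $p$-spin model, $p\ge3$, whose energy is below a fixed level lying strictly between the ground state and the threshold. A jump between two of them is allowed when their overlap is at least $q$. We prove that this network has a sharp transition at an explicit overlap $q_c$. For $q>q_c$, all but an exponentially small fraction of the local minima are isolated. For $q<q_c$, any two configurations are joined by a number of jumps that stays bounded as $N\to\infty$. If the target is extensively below the chosen level, every jump after the first can be strictly shorter than the critical one. We also prove an all-or-nothing law for continuous paths of length $O(\sqrt N)$. If such a path leads from a typical minimum to another equally deep state, away from the minimum and its antipode, then all equally deep states are connected to one another at essentially the same energy. We do not determine the value of that energy.

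---

Below its threshold energy, the landscape of the pure spherical $p$-spin model contains exponentially many local minima [2,3]. Activated dynamics consists of rare transitions among them. One way to model these transitions comes from the creep of elastic interfaces [4]: the system makes the smallest rearrangement that leads to a state of equal or lower energy. With this protocol in mind, Pacco, Rosso and Ros computed the complexity of triplets of stationary points [1]. They found that two consecutive jumps between closest minima of equal energy are memoryless. To interpret this dynamically, they assumed that the barrier between two minima increases with their distance.

A count of pairs or triplets cannot tell where a long sequence of jumps leads. The minima might form metabasins, that is, large families that are connected internally but separated from each other by longer jumps or higher barriers. The system could then move without being able to explore the landscape. Related global questions about barriers and connectivity are raised in [8,9].

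Here we show that there are no such metabasins at the level of jump sizes. The rearrangement needed to leave a typical minimum is also sufficient to reach *every* configuration of equal or lower energy, including the ground state. This determines the rearrangement size required for global connectivity, for every $p\ge3$ and every energy between the ground state and the threshold. A similar principle holds for the barriers along continuous paths of bounded length.

The proof never computes a many-point complexity. We show that a typical move can be made in exponentially many nearly orthogonal ways. The sphere has only exponential volume, so two branches of the resulting tree must meet again, along many nearly orthogonal routes. Concentration of measure then transfers this property from one pair of configurations to all pairs.

Sec. I fixes the model and the known facts we use. Sec. II recalls the geometry around one minimum and defines the critical overlap. Sec. III states the results, Sec. IV describes the mechanism behind them, and Sec. V discusses activated dynamics. We conclude in Sec. VI. The proofs are in the Appendices.

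## I. The model and its minima

The energy $\mathcal E(\mathbf s)$ is the centered Gaussian field on the sphere of radius $\sqrt N$ with covariance $\frac N2(\mathbf s\cdot\mathbf s'/N)^p$, where $p\ge3$. We work on the unit sphere $\mathbb S\subset\mathbb R^N$, where the overlap is $x\cdot y$. We use the *depth*

$$H(x)=-\frac{\sqrt2}{N}\,\mathcal E(\sqrt N x)=\frac1{\sqrt N}\langle J,x^{\otimes p}\rangle ,\tag{1}$$

where $J$ has i.i.d. standard Gaussian entries. Depth $E$ corresponds to energy density $\epsilon=-E/\sqrt2$. "Minimum" always means a local minimum of $\mathcal E$, hence a local maximum of $H$.

The threshold is at depth $E_{\rm th}=2\sqrt{(p-1)/p}$, and $E_{\rm gs}$ is the limit of $\max H$. Throughout, we fix $E\in(E_{\rm th},E_{\rm gs})$ and write

$$\Omega(E)=\{x\in\mathbb S:H(x)\ge E\},\qquad \mathcal M(E)=\{\text{minima in }\Omega(E)\}.$$

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. A property holds for *typical minima* if, for some $c>0$, w.h.p. it holds for all but a fraction $e^{-cN}$ of $\mathcal M(E)$. Constants never depend on $N$.

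We use four known facts.

**(F1) Smoothness.** There is $C_0=C_0(p)\ge1$ such that the following event $\mathcal G$ has probability at least $1-e^{-N}$: $H$ and the operator norms of its first three derivatives are bounded by $C_0$ on the unit ball. This is the usual net bound for a Gaussian tensor.

**(F2) Concentration.** If $F$ is an $\ell$-Lipschitz function of $J$, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2\ell^2}$.

**(F3) Complexity** [2,3]. The number of stationary points in $\Omega(E)$ is $e^{N\Sigma(E)+o(N)}$, in mean and in probability, and the same holds for $|\mathcal M(E)|$. The function $\Sigma$ is positive and strictly decreasing on $(E_{\rm th},E_{\rm gs})$. In particular, for each $\gamma>0$, typical minima have depth at most $E+\gamma$.

**(F4) Ground states** [12,13]. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. The maximum of the centered Gaussian field on $\mathbb S$ with covariance $\xi(x\cdot y)/N$ converges in probability to

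$$\min_Z\ \frac12\int_0^1\Big(\xi''(t)Z(t)+\frac1{Z(t)}\Big)dt ,$$

where $Z$ ranges over positive, nonincreasing, concave functions.

## II. From one minimum to chains of jumps

### A. Previous results: the landscape around one minimum

Fix $x\in\mathbb S$ and write $z=ax+w$ with $w\perp x$. As in [10], we expand

$$H(z)=a^pH(x)+a^{p-1}\nabla H(x)\cdot w+H_x(z).\tag{2}$$

The middle term vanishes when $x$ is stationary. For deterministic $x$, the remainder $H_x$ is independent of $H(x)$ and $\nabla H(x)$, and has variance at most $1/N$. With $z'=a'x+w'$ and $t=w\cdot w'$,

$$N\,\mathbb E\,H_x(z)H_x(z')=(aa'+t)^p-(aa')^p-p(aa')^{p-1}t .\tag{3}$$

The right side is at most $p^2t^2$ in absolute value. On $\mathcal G$ we have $|H_x(z)|\le C_0|w|^2$, and $H_x$ is Lipschitz with a constant depending only on $p$.

On the set $\{z\cdot x=q\}$, the field $H_x$ is a mixed spherical model with

$$\xi_q(t)=\big(q^2+(1-q^2)t\big)^p-q^{2p}-pq^{2p-2}(1-q^2)t .$$

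By (F4) and Appendix A, its maximum converges to

$$g(q)=\min_{\alpha,\zeta>0}\ \frac12\Big[\alpha\,\xi_q'(1)+\zeta\,\xi_q(1)+\frac1\zeta\log\Big(1+\frac\zeta\alpha\Big)\Big].\tag{4}$$

The deepest point at overlap $q$ from a typical minimum therefore has depth $q^pE+g(q)$. This is the zero-temperature Franz–Parisi potential [5]. The stationary points at given overlap were counted in [6,7].

### B. The critical overlap

The potential equals $E$ exactly when $E$ equals

$$E_c(q)=\frac{g(q)}{1-q^p}.\tag{5}$$

Appendix A shows that $E_c$ is smooth on $(0,1)$, has $E_c'<0$, and decreases from $E_{\rm gs}$ to $E_{\rm th}$. We denote its inverse by $q_c(E)$. As $q\to1$,

$$E_c(q)-E_{\rm th}\sim \frac{p^2(p-2)^2}{1440}\,E_{\rm th}\,(1-q)^4 .\tag{6}$$

For $p=3$ and the energy $\epsilon=-1.167$ used in [1], a numerical evaluation gives $q_c\approx0.145$.

### C. Clusters and barriers: definitions

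A *$q$-chain* in $\Omega(E)$ is a finite sequence of points of $\Omega(E)$ whose consecutive overlaps are at least $q$. Its points need not be stationary. For $q<1$, the *$q$-clusters* are the classes of points joined by $q$-chains. Each one is a union of connected components of $\Omega(E)$, so it contains a minimum.

For continuous motion and $L\ge\pi$, we set

$$B_L(x,y)=\sup\Big\{\min_{z\in\Gamma}H(z):\ \Gamma\text{ a path in }\mathbb S\text{ from }x\text{ to }y\text{ of length}\le L\Big\}.\tag{7}$$

In the original units, the lowest barrier from $x$ to $y$ among paths of length at most $L\sqrt N$ is $N[H(x)-B_L(x,y)]/\sqrt2$.

## III. Connectivity below the threshold: results

### A. The transition

**Theorem 1.** *Let $p\ge3$, $E\in(E_{\rm th},E_{\rm gs})$ and $q\in(0,1)$.*

*(i) If $q<q_c(E)$, there is $M=M(p,E,q)$ such that w.h.p. every two points of $\Omega(E)$ are joined by a $q$-chain in $\Omega(E)$ with at most $M$ jumps.*

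*(ii) If $q>q_c(E)$, a typical minimum is the only minimum in its $q$-cluster. Hence w.h.p. the number of $q$-clusters is $(1-o(1))|\mathcal M(E)|=e^{N\Sigma(E)+o(N)}$.*

The number of clusters thus drops from essentially its largest possible value directly to one. By (6), the rearrangement size $\sqrt{2N(1-q_c)}$ needed for global connectivity scales as $\sqrt N\,(E-E_{\rm th})^{1/8}$ near the threshold.

Part (ii) is the Franz–Parisi picture, and its proof follows familiar lines [10,11]. The new content is part (i). It has no exceptional points: it covers the ground state, and also the atypical minima in the clustered regions described in [1].

### B. Only the first jump needs to be large

**Theorem 2.** *Let $p\ge3$ and $E\in(E_{\rm th},E_{\rm gs})$. There are $c,C,\eta_0>0$ such that for each $\eta\in(0,\eta_0)$ there is $M$ for which the following holds w.h.p. Every $x\in\Omega(E)$ is joined to every $y\in\Omega(E+\eta)$ by a chain in $\Omega(E)$ with at most $M$ jumps, in which*

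- *the first jump has overlap at least $q_c(E)-C\eta$;*
- *every later jump has overlap at least $q_c(E)+c\sqrt\eta$.*

By Theorem 1(ii), the later jumps are too short to release a typical minimum. After one jump of nearly critical size, they are long enough to reach the ground state.

### C. Barriers along paths of bounded length

**Theorem 3.** *Let $p\ge3$, $E\in(E_{\rm th},E_{\rm gs})$, $\bar q\in(0,1)$, $L\ge\pi$ and $\eta>0$. There is $L'<\infty$ such that typical minima $x\in\mathcal M(E)$ satisfy*

$$\inf_{x',y'\in\Omega(E)}B_{L'}(x',y')\ \ge\ \sup_{y\in\Omega(E),\ |x\cdot y|\le\bar q}B_L(x,y)-\eta .\tag{8}$$

The right side describes the easiest exit from $x$ to another state of depth at least $E$. The left side describes the hardest pair in all of $\Omega(E)$. The condition $|x\cdot y|\le\bar q$ only excludes neighborhoods of $\pm x$, which can be taken arbitrarily small. The exit path must have length bounded independently of $N$. The theorem says nothing about longer exits.

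## IV. Repeating a typical move

All three theorems follow from one statement about moves that can be repeated.

**Patterns.** Fix $\bar q\in(0,1)$. A *pattern* consists of unit vectors $v_0,\dots,v_n\in\mathbb R^{n+1}$ and real numbers $d_1,\dots,d_n$. We put $a_i=v_0\cdot v_i$ and require $|a_n|\le\bar q$. A *copy* of the pattern at $x\in\mathbb S$ is a list $X=(x_1,\dots,x_n)$ such that $(x,x_1,\dots,x_n)$ has the same Gram matrix as $(v_0,\dots,v_n)$. Its *fresh parts* are the vectors $w_i=x_i-a_ix$.

**Moves and walks.** A copy is a *$\gamma$-move* from $x$ if

$$|H(x_i)-a_i^pH(x)-d_i|\le\gamma\qquad(1\le i\le n).\tag{9}$$

A *$\gamma$-walk* from $x$ is a nonempty sequence of $\gamma$-moves. The first starts within distance $\gamma$ of $x$, and each later one starts within distance $\gamma$ of the last point of the previous one.

**Availability.** Put $D_x(X)=\max_i|H_x(x_i)-d_i|$. The pattern is *$\gamma$-available* in dimension $N$ if $\mathbb E\min_XD_x(X)\le\gamma$ for a deterministic $x$. By (2), this means that the pattern can be realized, approximately, from a typical minimum.

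**Proposition 4.** *Fix $n$, $\bar q$ and $\gamma\in(0,1)$. There is $M$ such that, for each $\gamma$-available pattern with these parameters, the following holds w.h.p. For all $x,y\in\mathbb S$ there are $20\gamma$-walks from $x$ and from $y$, with at most $M$ moves each, whose last points are within distance $\gamma$. The pattern may depend on $N$, and the probability tends to one uniformly in the pattern.*

The proof has three ingredients.

**Branching.** An available pattern has exponentially many nearly orthogonal realizations (Lemma B1). For near ground states of a spherical model this is due to Huang and Sellke [15]. For general patterns we adapt Chatterjee's approach to disorder chaos [16] (see also [17]), in a form close to Latała's high-temperature argument [19]. We then resample the disorder exponentially many times, as in [18].

**Reconnection.** A random sequence of moves can store only $O(N)$ bits in its approximate final position. Hence some block of moves is nearly forgotten, and two different versions of that block can be rejoined in many ways (Appendix C). This is a finite version of the entropy criterion for random walks [20]. It is also akin to finding theta subgraphs in graphs of large degree [21].

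**Transfer.** An average over many nearly orthogonal routes concentrates so strongly that it has essentially the same value for *all* pairs of endpoints (Lemma B2). This is Subag's uniform concentration [14]. We use it in both directions: from one pair selected by the landscape to the mean, and from the mean to every pair.

## V. Consequences for activated dynamics

**Mobility implies connectivity.** Consider an effective dynamics that can make any jump of overlap at least $q$ inside $\Omega(E)$. For $q\ne q_c$, Theorem 1 leaves two possibilities. Either a typical minimum cannot be left, or the dynamics is irreducible and its state space has bounded diameter.

**Distance does not order the barriers.** Apply Theorem 3 with $y$ the closest minimum as deep as $x$. Whatever level suffices to reach $y$ along a path of bounded length also suffices, up to an arbitrarily small energy density, to reach any other such minimum. For equally deep targets and paths of this kind, the leading-order barrier therefore does not grow with distance. Independence of the destination is a defining assumption of the trap model [22].

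**Facilitation.** In creep, a thermal avalanche is a large rearrangement followed by smaller ones [4]. Theorem 2 shows that sequences of this shape exist in the pure model and can lead to any deeper state. This does not conflict with [1], where every visited configuration is a stationary point of the same energy. Our chains stay below the *initial* energy, but they visit deeper and nonstationary points, and their individual jumps need not go downhill.

These statements concern the existence of routes. They do not give transition rates for Langevin dynamics.

## VI. Conclusions

In the pure spherical model, a local quantity controls global connectivity. The overlap at which the Franz–Parisi potential returns to its initial value is also the overlap at which the whole sublevel set becomes one cluster of bounded diameter.

Three questions remain open. First, Theorem 3 does not locate the level at which deep minima merge. Above the threshold there are no minima or index-one saddles [2], so by Morse theory they have merged by then. We do not know whether they merge earlier. Second, one would like to remove the length restriction in Theorem 3. Third, one would like a version of Theorem 1 in which every point of the chain is itself a minimum of depth close to $E$.

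## Appendix A: The critical curve and typical minima

### 1. Properties of $E_c$

Let $0<q<1$, $k(s)=p(p-1)s^{p-2}$ and $\nu=p/2$. In (F4), substitute $s=q^2+(1-q^2)t$ and rescale $Z$. The limiting maximum of $H_x$ on $\{z\cdot x=q\}$ becomes

$$\min_Z\ \frac12\int_{q^2}^1\Big(kZ+\frac1Z\Big)ds .\tag{A1}$$

First minimize over positive affine functions $Z=z_0-z_1s$. The functional is strictly convex and diverges when an endpoint value tends to $0$ or $\infty$. So it has a unique minimizer, which is smooth in $q$.

At this minimizer, $\chi=k-Z^{-2}$ is orthogonal to all affine functions, so it changes sign at least twice. It has the sign of the strictly concave function $Z-k^{-1/2}$, so its sign pattern is $(-,+,-)$. Subtracting from a function $W$ its chord through the two zeros of $\chi$ gives

$$\int\chi W\,ds\ge0\ \text{ for concave }W,\qquad\int\chi W\,ds<0\ \text{ for strictly convex }W.\tag{A2}$$

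Since $Z$ meets the decreasing function $k^{-1/2}$ twice, $z_1>0$, and hence $z_0>0$. By (A2) and convexity, $Z$ minimizes (A1) among all positive concave functions. Integrating in the original variable gives (4).

Put $r=Z\sqrt k$ and $j=(r+1/r)/2$. Since $\sqrt k\,ds=E_{\rm th}\,d(s^\nu)$,

$$E_c(q)=\frac{E_{\rm th}}{1-q^p}\int_{q^2}^1j\,d(s^\nu).\tag{A3}$$

By stationarity, we may differentiate in $q$ at fixed $Z$. After an integration by parts, $E_c'(q)$ is a positive multiple of

$$\int_{q^2}^1(1-s^\nu)\,j'\,ds=\int_{q^2}^1\chi W\,ds,\qquad W=\frac{(1-s^\nu)\,r'}{2k}.$$

Up to a positive factor and an affine term, $W=(\nu-1)z_0s^{-\nu}-\nu z_1s^{1-\nu}$. The second derivative of this function is $\nu(\nu-1)s^{-\nu-2}(z_0+\nu Z)>0$. Thus $E_c'<0$ by (A2).

As $q\to0$, the coefficients of $\xi_q$ converge to those of $t^p$, so $E_c\to E_{\rm gs}$. As $q\to1$, the bound $j\ge1$ and a constant trial function give $E_c\to E_{\rm th}$. This also forces $r\to1$ uniformly.

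Since $j-1=(r-1)^2/2r$, the minimization near $q=1$ is asymptotically the least-squares affine fit of $f=k^{-1/2}$ on an interval of length $\Delta=1-q^2$. The mean square residual of that fit is asymptotic to $(f''/2)^2\Delta^4/180$. As $f''(1)/f(1)=p(p-2)/4$, this gives (6).

### 2. Passing to typical minima

**Lemma A1.** *Let $\mathcal B_x$ be a rotation-equivariant family of events, each determined by $H_x$, with $\mathbb P(\mathcal B_x)\le e^{-bN}$ for some $b>0$ and all large $N$. Then $\mathcal B_x$ fails for typical minima $x$.*

*Proof.* The spherical Hessian of $H$ at $x$ is $G_x-pH(x)I$. Here $G_x$ is a GOE matrix determined by $H_x$, whose limiting spectral law $\varrho$ is the semicircle on $[-pE_{\rm th},pE_{\rm th}]$. By the Kac–Rice formula, the mean number of stationary $x\in\Omega(E)$ satisfying $\mathcal B_x$ is

$$c_N\int_E^\infty e^{-Nu^2/2}\ \mathbb E\big[\,|\det(G_x-puI)|\,\mathbf 1_{\mathcal B_x}\big]\,du,$$

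where $c_N$ does not depend on the event. If the expectation is replaced by $\exp\big(N\int\log|t-pu|\,\varrho(dt)\big)$, the result is $e^{N\Sigma(E)+o(N)}$. This is the formula for $\Sigma$ in [2].

Let $f_\delta(t)=\frac12\log(t^2+\delta^2)$. Then $|\det(G_x-puI)|\le\exp\operatorname{tr}f_\delta(G_x-puI)$, and this trace is $O(1/\delta)$-Lipschitz in $J$. By (F2) and the semicircle law, uniformly in $u$,

$$\big(\mathbb E\det(G_x-puI)^2\big)^{1/2}\le\exp\Big(N\!\int f_\delta(t-pu)\,\varrho(dt)+o(N)\Big).$$

Apply Cauchy–Schwarz and let $\delta\to0$. The mean number is at most $e^{N(\Sigma(E)-b/2)+o(N)}$. Markov's inequality and (F3) finish the proof. ∎

## Appendix B: Exponential branching

Fix a $\gamma$-available pattern. For two copies at the same point, put

$$R(X,X')=\max_{i,j}|w_i\cdot w_j'| .$$

### 1. Many realizations at a fixed point

**Lemma B1.** *For each $\kappa\in(0,1)$ there is $c>0$ such that, for a fixed $x$, w.h.p. there are $\lceil e^{cN}\rceil$ copies at $x$ with $D_x\le5\gamma$ and with $R\le\kappa$ for every pair.*

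*Proof.* Write $D_J$ for $D_x$ in the disorder $J$. The copies at $x$ form one orbit of the orthogonal maps fixing $x$. Let $\phi_J\propto e^{-N\beta D_J}$ be a Gibbs density with respect to the invariant probability on this orbit.

In the metric $\max_i|x_i-x_i'|$, each ball of radius $r\le1$ in the orbit has measure at least $(r/6)^{nN}$. On $\mathcal G$, $D_J$ is Lipschitz in this metric. We can therefore fix $\beta\ge1$ so that, on $\mathcal G$, the Gibbs mass of $\{D_J>\min D_J+\gamma\}$ is at most $e^{-N}$.

*Step 1: weakly correlated disorders.* Let $J,J'$ be standard Gaussian tensors with correlation $\rho$. Given them, sample $X,Y$ from $\phi_J$ and $X',Y'$ from $\phi_{J'}$, all independently. Set

$$f(\rho,\lambda)=\mathbb E\,e^{\lambda NR(X,X')^2}.$$

We use the Gaussian identity $\frac{d}{d\rho}\mathbb E[F(J)\tilde F(J')]=\mathbb E[\nabla F(J)\cdot\nabla\tilde F(J')]$, together with

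$$\nabla\phi_J(X)=-N\beta\,\phi_J(X)\Big(\nabla D_J(X)-\int\nabla D_J(Y)\,\phi_J(Y)\,dY\Big).$$

Almost everywhere, $\nabla D_J(X)=\pm\nabla_JH_x(x_i)$ for some $i$. By (3), $|\nabla D_J(X)\cdot\nabla D_{J'}(X')|\le p^2R(X,X')^2/N$. Hence

$$\partial_\rho f\le N\beta^2p^2\,\mathbb E\Big[e^{\lambda NR(X,X')^2}\big(R(X,X')^2+R(X,Y')^2+R(Y,X')^2+R(Y,Y')^2\big)\Big].$$

The four overlaps have the same law. Expanding the exponential and applying Hölder's inequality to each term gives $\partial_\rho f\le A\,\partial_\lambda f$ for $\lambda\ge0$, where $A=4\beta^2p^2$. So $f(\rho,\frac14-A\rho)$ is nonincreasing on $[0,1/(4A)]$.

At $\rho=0$, the copies $X,X'$ are independent and invariant in law. Each $w_i\cdot w_j'$ is then distributed as a coordinate of a uniform unit vector in $\mathbb R^{N-1}$, times a factor at most one. Comparing its moments with Gaussian moments gives $f(0,\frac14)\le2n^2$. With $\rho_0=1/(8A)$ we obtain

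$$f(\rho_0,\tfrac18)\le2n^2.\tag{B1}$$

*Step 2: strongly correlated disorders.* For even $\ell$, put

$$\psi(\rho)=\mathbb E\sum_{i,j}(w_i\cdot w_j')^\ell=\mathbb E\,\langle T(J),T(J')\rangle,\qquad T(J)=\int\sum_iw_i^{\otimes\ell}\,\phi_J(X)\,dX.$$

By the Hermite expansion of $T$, the function $\psi$ is a power series in $\rho$ with nonnegative coefficients. Hölder's inequality gives $\psi(\rho_0^\theta)\le\psi(\rho_0)^\theta\psi(1)^{1-\theta}$ for $\theta\in(0,1)$.

We have $\psi(1)\le n^2$. Also $R^\ell\le(4\ell/N)^{\ell/2}e^{NR^2/8}$, so (B1) gives $\psi(\rho_0)\le2n^4(4\ell/N)^{\ell/2}$. Therefore, at $\rho=\rho_0^\theta$,

$$\mathbb P(R>\kappa)\le 2n^4\kappa^{-\ell}(4\ell/N)^{\theta\ell/2}.$$

Choose $\theta$ so small that $C_0(1-\sqrt\rho+\sqrt{1-\rho})\le\gamma$. Then choose $\alpha>0$ with $(12\alpha)^{\theta/2}\le\kappa/e$, and take $\ell=2\lceil\alpha N\rceil$. For large $N$,

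$$\mathbb P(R>\kappa)\le2n^4e^{-2\alpha N}.\tag{B2}$$

*Step 3: resampling.* For $k\le\lceil e^{\alpha N/2}\rceil$, let $J_k=\sqrt\rho\,J+\sqrt{1-\rho}\,\tilde J_k$ with independent standard tensors $\tilde J_k$. Sample $X^k$ from $\phi_{J_k}$. Distinct $J_k$ have correlation $\rho$, so by (B2), w.h.p. all pairs have $R\le\kappa$.

W.h.p. $\mathcal G$ holds for $J$ and for all $J_k$ and $\tilde J_k$, and each $X^k$ minimizes $D_{J_k}$ up to $\gamma$. Then $|D_{J_k}-D_J|\le\gamma$ everywhere, so $D_J(X^k)\le\min D_J+3\gamma$. Finally, $\min D_J$ is $N^{-1/2}$-Lipschitz in $J$. By (F2) and availability, it is w.h.p. at most $2\gamma$. ∎

### 2. Uniform concentration

Let $U$ be an orthonormal frame of one or two vectors, and let $P_U$ be the projection onto its span. Put

$$H^U(z)=H(z)-H(P_Uz).$$

Finite lists $Y^1,\dots,Y^K$ of points of $\mathbb S$ are *$\kappa$-orthogonal outside $U$* if $|z\cdot z'-P_Uz\cdot P_Uz'|\le\kappa$ whenever $z$ and $z'$ are taken from different lists.

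**Lemma B2.** *There is $\kappa_0=\kappa_0(p,\gamma)>0$ with the following property. Let $K\ge1/\kappa_0$. For each $U$, let $\mathcal C(U)$ be a nonempty compact deterministic set of $K$-tuples of lists that are $\kappa_0$-orthogonal outside $U$, with $\mathcal C(OU)=O\,\mathcal C(U)$ for every orthogonal map $O$. Let $\Phi(Y)$ be a function of the values $(H^U(z))_{z\in Y}$ that is $2$-Lipschitz in the maximum norm. Define*

$$F(U)=\min_{\mathcal C(U)}\frac1K\sum_{k=1}^K\Phi(Y^k).$$

*Then w.h.p. $|F(U)-F(U')|\le2\gamma$ for all frames $U,U'$.*

*Proof.* We have $H^U(z)=N^{-1/2}\langle J,\tau(z)\rangle$, where $\tau(z)=z^{\otimes p}-(P_Uz)^{\otimes p}$ has norm at most one. For points in different lists,

$$|\langle\tau(z),\tau(z')\rangle|=|(z\cdot z')^p-(P_Uz\cdot P_Uz')^p|\le p\kappa_0 .$$

Change $J$ by $\Delta$. For a fixed tuple, the average of $\Phi$ changes by at most $2N^{-1/2}\langle\Delta,K^{-1}\sum_k\pm\tau(z_k)\rangle$, for suitable signs and points $z_k\in Y^k$. So $F(U)$ is Lipschitz in $J$ with constant $2\sqrt{(p+1)\kappa_0/N}$.

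The mean of $F(U)$ does not depend on $U$. By (F2), a deviation larger than $\gamma/2$ has probability at most $2\exp\big(-N\gamma^2/[32(p+1)\kappa_0]\big)$.

Two frames at distance $r$ differ by an orthogonal map within $O(r)$ of the identity. On $\mathcal G$, the function $F$ is therefore Lipschitz in $U$, with a constant depending only on $p$. It suffices to take a union bound over a net of $(C/\gamma)^{2N}$ frames, and this succeeds when $\kappa_0$ is small. ∎

We now fix $\kappa$ so small that

$$\sigma:=\frac{2\sqrt{2\kappa}}{1-\bar q}\le\min\Big(\kappa_0,\frac{\gamma}{12C_0}\Big).\tag{B3}$$

A move *avoids* a vector $v$ if its fresh parts satisfy $|w_i\cdot v|\le\sqrt{2\kappa}$ for all $i$.

### 3. Branching from every point

**Lemma B3.** *There is $c>0$ such that w.h.p. the following holds. Every $x\in\mathbb S$ has a finite nonempty set $\Lambda(x)$ of $16\gamma$-moves such that, for every $|v|\le1$, all but a fraction $e^{-cN}$ of them avoid $v$.*

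*Proof.* In a family of copies with pairwise $R\le\kappa$, fewer than $1/\kappa$ fail to avoid a given $v$. Indeed, suppose $h\ge1$ of them fail, and sum one suitably signed fresh part from each. The scalar product with $v$ gives $h\sqrt{2\kappa}<\sqrt{h+h^2\kappa}$, so $h<1/\kappa$.

Fix $x$ and apply this to the copies of Lemma B1, with $v=\nabla H(x)/C_0$. By (2) and (B3), all but $1/\kappa$ of them are $6\gamma$-moves. So w.h.p. there are $K=\lceil e^{c'N}\rceil$ such moves, for some $c'>0$.

Apply Lemma B2 with $U=(x)$. Let $\mathcal C(U)$ be the set of $K$-tuples of copies with pairwise $R\le\kappa$, and let $\Phi(X)=\max_i|H^U(x_i)-d_i|$, which is exactly the error in (9). W.h.p. $F\le6\gamma$ at our fixed point, and hence $F\le8\gamma$ at every point. At least half of the copies in a minimizing tuple are then $16\gamma$-moves. We take these as $\Lambda(x)$. The fraction that fail to avoid a given $v$ is at most $2/(\kappa K)$. ∎

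## Appendix C: Proof of Proposition 4

Fix a landscape in $\mathcal G$ satisfying Lemma B3, and let $c$ be the constant given there. Put $K=\lceil1/\kappa_0\rceil$ and choose $m\ge1$ with $\bar q^{\,m}\le\sigma$.

Consider a sequence of copies starting at $x$, each based exactly at the last point of the previous one. To the $i$-th point $z$ of the $j$-th copy we attach the coefficient $b(z)=a_n^{j-1}a_i$, and we put $b(x)=1$. If every copy avoids $v$, then summing a geometric series gives

$$|z\cdot v-b(z)\,x\cdot v|\le\sigma\quad\text{for every point }z\text{ of the sequence}.\tag{C1}$$

This bound does not depend on the length of the sequence.

### 1. A forgotten block of moves

In this subsection and the next, the landscape is fixed and all probabilities refer to an auxiliary Markov chain $z_0,z_1,\dots$. From $z_j$, the chain picks a uniform move in $\Lambda(z_j)$ and goes to its last point. The starting point is arbitrary.

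Partition $\mathbb S$ into at most $(6/\gamma)^N$ cells of diameter at most $\gamma$. Set

$$\varepsilon=\frac{c}{4(2K+1)},\qquad T=m\Big\lceil\frac{\log(6/\gamma)}{\varepsilon}\Big\rceil+1 .$$

Let $Q$ be the cell of $z_T$. The mutual information $I(z_j;Q)$ is nondecreasing in $j$ and at most $N\log(6/\gamma)$. So there is $j$ with $j+m<T$ such that

$$I(z_{j+m};Q\mid z_j)=I(z_{j+m};Q)-I(z_j;Q)\le\varepsilon N .$$

Choose a value of $z_j$ for which the conditional information is at most $\varepsilon N$, and restart the chain there. Call its first $m$ moves $S$, and its remaining $t=T-j-m\ge1$ moves $Y$. By the Markov property, $I(S;Q)\le\varepsilon N$.

Given $Q$, draw an independent copy $(S',Y')$ of $(S,Y)$. Then $Y$ and $Y'$ end in the same cell. By data processing, $I((S,Y);S')\le I(Q;S')\le\varepsilon N$. Thus

$$I(S;S')\le\varepsilon N,\qquad I(Y;S'\mid S)\le\varepsilon N,\tag{C2}$$

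and the same holds with primed and unprimed variables exchanged.

### 2. One pair with many bridges

Let $x$ and $y$ be the last points of $S$ and $S'$. Let $\hat y$ be the normalized component of $y$ orthogonal to $x$, chosen arbitrarily if that component vanishes. Put $U=(x,\hat y)$. Given $(S,S')$, draw $K$ independent copies $(Y^k,Y'^k)$ of $(Y,Y')$.

We claim that, for large $N$, the following hold together with positive probability:

- (a) every move of $S$ avoids $y$;
- (b) for each $k$, every move of $Y^k$ and of $Y'^k$ avoids $x$, $\hat y$, and $z'-P_Uz'$ for every point $z'$ of every pair $l\ne k$.

We use the standard entropy inequality: for probability laws $\mathsf P,\mathsf P_0$ and an event $\mathcal B$,

$$\mathsf P(\mathcal B)\le\frac{{\rm KL}(\mathsf P\,\|\,\mathsf P_0)+\log2}{\log(1/\mathsf P_0(\mathcal B))}.\tag{C3}$$

Fix $k$, and let $V$ consist of $S'$ and all the pairs $l\ne k$. By conditional independence and (C2),

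$$I(Y^k;V\mid S)=I(Y;S'\mid S)\le\varepsilon N.$$

This is the relative entropy between the true law of $(S,Y^k,V)$ and the law $\mathsf P_0$ in which $Y^k$ is independent of $V$ given $S$.

The vectors listed in (b) are functions of $(S,V)$, and their number is bounded independently of $N$. Under $\mathsf P_0$, given $(S,V)$, the sequence $Y^k$ is an ordinary run of the chain from $x$. By Lemma B3, it fails to avoid one of these vectors with probability at most $e^{-cN/2}$. By (C3), the true probability is at most $3\varepsilon/c$.

The same bound holds for each $Y'^k$. It also holds for (a), by the first inequality in (C2). The total failure probability is at most $(2K+1)\cdot3\varepsilon/c<1$, which proves the claim.

Fix an outcome satisfying (a) and (b). By (a) and (C1), $|x\cdot y|\le\bar q^{\,m}+\sigma\le2\sigma$, so $|y-\hat y|\le4\sigma$.

For any orthonormal frame $U=(u,u')$, define a *bridge at $U$* to be two sequences of $t$ consecutive copies such that:

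1. they start within $6\sigma$ of $u$ and of $u'$, respectively;
2. every point $z$ of the first, including its starting point, has $|P_Uz-b(z)u|\le6\sigma$, and likewise for the second with $u'$;
3. their last points are within distance $\gamma$.

This definition is purely geometric. Let $\mathcal C_t(U)$ be the set of $K$-tuples of bridges that are $\sigma$-orthogonal outside $U$. By (b) and (C1), our $K$ pairs form an element of $\mathcal C_t(x,\hat y)$. All their copies are $16\gamma$-moves.

### 3. Transfer to all pairs

For a bridge, put

$$\Phi=\max\,|H^U(x_i)-a_i^pH^U(x_0)-d_i| ,$$

where the maximum runs over $i$ and over its copies $(x_1,\dots,x_n)$, with base point $x_0$. Since $b(x_i)=a_ib(x_0)$, homogeneity of $H$ and condition 2 give, on $\mathcal G$,

$$|H(P_Ux_i)-a_i^pH(P_Ux_0)|\le12C_0\sigma\le\gamma .$$

So $\Phi$ differs by at most $\gamma$ from the largest error (9) along the bridge.

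The sets $\mathcal C_t$ are deterministic. Hence w.h.p. the conclusion of Lemma B2 holds simultaneously for all $t\le T$ for which $\mathcal C_t$ is nonempty. For the value of $t$ found above, $F(x,\hat y)\le17\gamma$. Therefore $F(U)\le19\gamma$ for every $U$. Every orthonormal pair thus has a bridge made of $20\gamma$-moves.

Now let $x,y\in\mathbb S$ be arbitrary. From $x$, make $m$ moves from the sets $\Lambda$ that avoid $y$. By (C1), they end at a point $u$ with $|u\cdot y|\le2\sigma$. Choose a unit vector $u'\perp u$ with $|u'-y|\le4\sigma$, and take a bridge of $20\gamma$-moves at $(u,u')$. Its two sequences start within $10\sigma\le\gamma$ of $u$ and of $y$. This gives the two walks, with $M=m+T$. No constant above depends on the pattern except through $n$ and $\bar q$. ∎

## Appendix D: Proofs of the theorems

Here $O(\gamma)$ denotes a quantity bounded by $\gamma$ times a constant depending only on $p$ and $\bar q$.

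Suppose a pattern satisfies $a_n^pE'+d_n=E'+O(\gamma)$ for some $E'$. On $\mathcal G$, each move of an $O(\gamma)$-walk multiplies the deviation of the depth from $E'$ by $a_n^p$, with an error $O(\gamma)$. These errors sum geometrically. So if the walk starts from $x$, the $i$-th point $z$ of any of its moves satisfies

$$H(z)=a_i^pE'+d_i+b(z)^p\big(H(x)-E'\big)+O(\gamma).\tag{D1}$$

### 1. Theorem 1(i)

Choose $q'\in(q,q_c(E))$ and put $E'=E_c(q')>E$. Take the pattern with $n=1$, $a_1=q'$ and $d_1=g(q')=(1-q'^p)E'$. The maximum of $H_x$ on $\{z\cdot x=q'\}$ converges to $d_1$. By (F2), the pattern is therefore $\gamma$-available for every $\gamma>0$ and all large $N$.

Apply Proposition 4 to $x,y\in\Omega(E)$. List $x$, the points of the moves of the first walk, those of the second walk in reverse order, and $y$. Since $0<b(z)\le q'$, Eq. (D1) gives

$$H(z)\ge E+(1-q'^p)(E'-E)-O(\gamma)$$

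at every intermediate point. Consecutive overlaps are at least $q'-O(\gamma)$. For small $\gamma$, this list is a $q$-chain in $\Omega(E)$ of bounded length. ∎

### 2. Theorem 1(ii)

The event $\lambda_{\max}(G_x)>p(E+E_{\rm th})/2$ has exponentially small probability. By Lemma A1, at a typical minimum the spherical Hessian of $H$ is at most $-p(E-E_{\rm th})/2$. By (F1), there is $r_0>0$ such that a typical minimum is the only stationary point within distance $r_0$ of itself.

Choose $q_1\in(q_c(E),q)$. Then choose $q_2\in(q,1)$ with $\sqrt{2(1-q_2)}<\min(r_0,\,q-q_1)$. For some $\gamma>0$ and all $s\in[q_1,q_2]$,

$$s^pE+g(s)=E-(1-s^p)\big(E-E_c(s)\big)\le E-3\gamma .$$

Use (F2) and (F4) on a finite grid of values of $s$, and (F1) between them. Outside an event of exponentially small probability, $H_x(z)\le g(z\cdot x)+\gamma$ whenever $z\cdot x\in[q_1,q_2]$.

By Lemma A1 and (F3), typical minima satisfy this bound and have $H(x)\le E+\gamma$. By (2), no point of $\Omega(E)$ then has overlap in $[q_1,q_2]$ with $x$.

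Suppose $z\cdot x>q_2$, and let $z'\in\Omega(E)$ have $z\cdot z'\ge q$. Then $z'\cdot x\ge q-|z-x|>q_1$, and so $z'\cdot x>q_2$. The $q$-cluster of $x$ therefore stays within distance $r_0$ of $x$ and contains no other minimum. Every cluster contains at least one minimum, so the count follows. ∎

### 3. Theorem 2

Write $q_c=q_c(E)$. The function $q_c(\cdot)$ is smooth, because $E_c'<0$. Below, $\gamma$ is chosen much smaller than $\eta$.

*The first jump.* Let $E_1=E+2\eta/(1-q_c^p)$ and $q_1=q_c(E_1)\ge q_c-C\eta$. Apply Lemma B3 to the one-point pattern with $a_1=q_1$ and $d_1=g(q_1)$. Every $x\in\Omega(E)$ then has a point at overlap $q_1$ whose depth is at least

$$q_1^pE+(1-q_1^p)E_1-16\gamma\ge E+\eta.$$

It remains to join any two points of $\Omega(E+\eta)$ by short jumps inside $\Omega(E)$.

*The later jumps.* Put $E'=E+\eta$ and $q_c(E')=\cos\alpha$, so that $\alpha\le\arccos q_c+C\eta$. Let $\theta=c_1\sqrt\eta$. Take $v_0,v_1,v_2$ on a great circle at angles $0,\theta,\alpha$, and set $d_2=g(\cos\alpha)$.

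Consider the copy whose last point maximizes $H_x$. On $\mathcal G$ it has $|H_x(x_1)|\le C_0\theta^2$. Hence, for some $d_1$ in a $\gamma$-grid of $[-C_0\theta^2,C_0\theta^2]$, possibly depending on $N$, the event $\{\min D_x\le\gamma\}$ has probability bounded away from zero. By (F2), this pattern is $2\gamma$-available for large $N$.

Apply Proposition 4 to two points of $\Omega(E')$, and list the points as in the proof of Theorem 1(i). By (D1), they all have depth at least

$$E'\cos^p\theta-C_0\theta^2-O(\gamma).$$

This is at least $E$ if $c_1$ is a small constant. Consecutive points are separated by an angle $\alpha-\theta$, or by an angle at most $\theta+O(\gamma)$. For small $\eta$, both are at most $\arccos q_c-c_1\sqrt\eta/2$. ∎

### 4. Theorem 3

Let $\gamma$ be small and $n=\lceil(L+2\pi)/\gamma\rceil$. Choose a finite family $\Pi$ of patterns as follows. The tuples $(v_0,\dots,v_n)$ form a $\gamma$-dense subset of those with a fixed $v_0$ and $|a_n|\le\bar q$. Each $d_i$ ranges over a $\gamma$-grid of $[-C_0,C_0]$.

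We work with the following properties.

- The conclusion of Proposition 4 holds for all $2\gamma$-available patterns in $\Pi$. This is true w.h.p., since $\Pi$ is finite.
- $H<E$ on one fixed great circle. This is true w.h.p., since $H$ is of order $N^{-1/2}$ there.
- The minimum $x$ has $H(x)\le E+\gamma$, and every pattern in $\Pi$ with $\min D_x\le\gamma$ is $2\gamma$-available. This holds for typical minima by (F2), (F3) and Lemma A1.

Take any path of length at most $L$ from $x$ to a point $y\in\Omega(E)$ with $|x\cdot y|\le\bar q$. Let $h\le E+\gamma$ be its smallest depth.

Continue the path along a meridian to the equator $x^\perp$, and then along the equator toward a point of the fixed great circle. Stop as soon as this continuation has depth $E$. The extended path has length at most $L+2\pi$ and depth at least $h-\gamma$. Its last point has depth exactly $E$, and overlap at most $\bar q$ in absolute value with $x$.

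Choose $n$ points along it at spacing at most $\gamma$, the last one being its endpoint. Some pattern in $\Pi$ has a copy at $x$ that lies within $\gamma$ of these points and has $D_x\le\gamma$. This pattern is therefore $2\gamma$-available. Since $x$ is stationary, (2) gives

$$a_i^pE+d_i\ge h-O(\gamma)\quad(1\le i\le n),\qquad a_n^pE+d_n=E+O(\gamma).$$

Now let $x',y'\in\Omega(E)$. Move each along a geodesic toward the fixed great circle until its depth equals $E$. These two paths stay in $\Omega(E)$ and have length at most $\pi$.

Apply Proposition 4 to the two resulting points. By (D1) with $E'=E$, all points of both walks have depth at least $h-O(\gamma)$. Consecutive points are at distance $O(\gamma)$. Joining them by geodesics and using (F1), we obtain a path from $x'$ to $y'$ whose depth is everywhere at least $h-O(\gamma)$. Its length is bounded by a constant $L'$ depending only on $p,\bar q,L$ and $\gamma$.

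The constant in $O(\gamma)$ does not depend on $n$, so we can choose $\gamma$ to make the loss at most $\eta$. Taking the supremum over the initial path gives (8). ∎
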